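# Stability and instability of a random multiple access model with finely quantised energy harvesting

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the ALOHA model with adaptive energy harvesting of Foss, Kim and Turlikov, one quantum of energy pays for one transmission, and a suitable charging power stabilises every input rate $\lambda<1/e$. We ask what happens if the same power is delivered in quanta that are $m$ times smaller. For $m\ge16$ and input rates below an absolute constant, we give the answer up to constant factors. Some power stabilises the system if $\lambda$ is below a small multiple of $m^{-1/10}$, and no power does if $\lambda$ exceeds a large multiple of $m^{-1/10}$. For large $m$ and a range of powers, the stable input rates do not form an interval: extra traffic can make an unstable system stable.

**Keywords:** random multiple access; energy harvesting; ALOHA algorithm; non-monotone stability region; fluid model.

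## 1. Introduction

A base station that powers its users also regulates their access to the channel, since a larger population is charged more slowly. Foss, Kim and Turlikov [1] showed that this can stabilise ALOHA with infinitely many users. If each of $q$ waiting messages receives the energy for one transmission with probability $c/q$ per slot, then the stability threshold is $ce^{-c}$, as for ALOHA with backlog-dependent control [2]. The closest later work is by Rezler and Chebunin, who allowed unlimited batteries [3] and self-discharge [4]. Backoff protocols, which make no use of the backlog, are always unstable [5].

A device may need many small portions of energy for one transmission. Such costs appear in studies of the age of information, see e.g. [6], but their effect on stability under adaptive harvesting does not seem to have been examined. We keep the power $c$ and divide the unit of energy into $m$ quanta. One might expect the threshold to stay the same, because evenly spread battery levels again give a Poisson number of attempts with mean $c$.

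We prove that this expectation fails for large $m$. Messages that collide recharge together and return at nearly the same time. They form a bunch, which jams the channel whenever it returns and absorbs the messages arriving meanwhile. As a result, the interval of rates, starting at zero, that can be stabilised by a choice of $c$ has length of exact order $m^{-1/10}$.

Growing oscillations are a known cause of instability in other random access networks [7], and non-monotone stability regions are known for multiclass queues [8]. We use the fluid approach to both stability and transience [9, 10, 11]. Our bunch resembles the pinned waves of [12]. The comparison of fronts by steepness goes back to [13], and we combine it with the single-crossing property of log-concave kernels [14].

## 2. The model

Fix an integer $m\ge1$, a power $c>0$ and a probability $p\in(0,1)$. The numbers $\xi_n$ of new messages in successive slots are i.i.d. with mean $\lambda\in(0,1)$. No other moments are assumed. Each message has a battery for $m$ quanta, which is empty on arrival.

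Let $q_n$ be the number of old messages at the start of slot $n$. In this slot, independently of one another:

- every battery that is not full, including the new ones, receives one quantum with probability $\min\{1,cm/q_n\}$;
- every message whose battery was already full is transmitted with probability $p$.

A message that is transmitted alone leaves. Colliding messages stay, and their batteries become empty. The case $m=1$ is the model of [1].

Let $v_n$ be the number of full batteries. Let $X_n\in\mathbb Z_+^m$ count the messages by their charge modulo $m$, so that coordinate $0$ counts both empty and full batteries. Then $(X_n,v_n)$ is a Markov chain and $q_n=|X_n|$, where $|\cdot|$ is the $\ell_1$-norm.

Since $p<1$ and $\mathbf P(\xi_1=0)>0$, the empty state is accessible from every state. When $q_n>cm$, any set of non-full batteries may be charged and any set of full ones may be used. Hence every sufficiently large value of $X_n$ is accessible from the empty state.

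## 3. Main results

We call the system *stable* if the empty state is positive recurrent, and *unstable* if $q_n\to\infty$ a.s. from every initial state. For $\lambda<1/e$, let $a=a(\lambda)\in(0,1)$ solve $ae^{-a}=\lambda$.

There are absolute positive constants $\lambda_0,K,K_1$ for which the following theorems hold, for all $m\ge16$, all $p\in(0,1)$ and all input distributions.

**Theorem 1.** *Let $\lambda\le\lambda_0$.*

*(i) If $\sqrt m\,\lambda^5\le1/K$, then the system is stable for all $c>a(\lambda)$ sufficiently close to $a(\lambda)$. More precisely, it is stable for all pairs $(\lambda',c)$ in a neighbourhood of $(\lambda,a(\lambda))$ that satisfy $\lambda'<ce^{-c}$.*

*(ii) If $\sqrt m\,\lambda^5\ge K$, then the system is unstable for every $c>0$.*

Part (ii) is a consequence of the next result.

**Theorem 2.** *Let $\lambda\le\lambda_0$. The system is unstable if $c<a$, and also if $c\ge a$ and*
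$$\sqrt m\,\lambda^2\,(c-a+\lambda^3)\ge K.\tag{1}$$

**Theorem 3.** *Let $K_1m^{-1/6}\le c\le K_1^{-1}m^{-1/10}$. Then the system is stable for all sufficiently small $\lambda$, unstable for $\lambda=c/4$, and stable for all $\lambda<ce^{-c}$ sufficiently close to $ce^{-c}$.*

**Remark 1.** Let $\Lambda_m$ be the largest number such that each rate $\lambda<\Lambda_m$ is stabilised by some $c$. By [1], $\Lambda_1=1/e$. By Theorem 1, for all large $m$,
$$K^{-1/5}m^{-1/10}\le\Lambda_m\le K^{1/5}m^{-1/10}.$$
If $c$ is fixed, Theorem 2 gives instability already at rates of order $m^{-1/4}$.

**Remark 2.** Here is an informal reading of (1). Measure time so that a charging cycle has mean $\sqrt m$ and variance $1$. A bunch of width $L$ gains mass $\lambda L$ per cycle and loses a bounded amount at its ends. The smallest viable bunch has width and height of order $1/\lambda$, and it tolerates a relative growth of the backlog of order $\lambda^2$ per cycle. Such growth lowers the attempt rate outside the bunch from $a$ to about $a-\lambda^3$. Thus (1) compares the available mass $\sqrt m(c-a+\lambda^3)$ with the required mass $\lambda^{-2}$.

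## 4. Auxiliary lemmas

Put $f(u)=ue^{-u}$ and $H(u)=\lambda+u-f(u)$. The function $H$ is strictly increasing, $H(a)=a$, and $H'(u)\le2\min\{u,1\}$. For small $\lambda$ we have $\lambda<a\le2\lambda$.

The *fluid model* is the equation $dx/d\tau=F(x)$ on $\mathbb R^m_+\setminus\{0\}$, where
$$g=\frac{cmx_{m-1}}{|x|},\qquad F_0(x)=H(g)-\frac{cmx_0}{|x|},\qquad F_i(x)=\frac{cm(x_{i-1}-x_i)}{|x|}\quad(1\le i<m).$$
Here $g$ is the attempt rate. The backlog $q=|x|$ and the stored energy $\mathcal E=\sum_i ix_i/m$ satisfy
$$dq/d\tau=\lambda-f(g),\qquad d\mathcal E/d\tau=c-g.\tag{2}$$

Let $N=\sqrt m$, $\kappa=1/(cN)$, $Q=q/c$ and $y=mx$. In the *charging clock* $t$, defined by $dt=N\,d\tau/Q$, the fluid model becomes
$$y_0'=N(QH(g)-y_0),\quad y_i'=N(y_{i-1}-y_i),\quad Q'=\kappa Q(\lambda-f(g)),\quad g=y_{m-1}/Q.\tag{3}$$

Let $T_j$ be a sum of $jm$ independent exponential variables of rate $N$, and let $k_j$ be its density. Write $T=T_1=N+Z$ and $k=k_1$. Then $\mathbf EZ=0$ and $\mathbf EZ^2=1$. The function
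$$\sigma(z)=\frac{k'(N+z)}{k(N+z)}=-\frac{1+Nz}{N+z}$$
is decreasing, and $\sigma(\pm1)=\mp1$. The explicit Gamma law gives, with an absolute constant $C$,
$$\mathbf Ee^{2|Z|}\le C,\qquad k_j(jN+z)\le Cj^{-1/2}e^{-|z|/\sqrt j}.\tag{4}$$

Solving the equations for $y$ gives
$$g(t)=\mathbf E\left[\frac{Q(t-T)}{Q(t)}H(g(t-T))\right].\tag{5}$$
The same formula holds for $y_i/Q$, with a sum of $i+1$ exponential variables in place of $T$. For a solution defined on the whole line, these formulas hold with "$\ge$", and with equality if $y$ is bounded on $(-\infty,0]$. They also hold for $t\ge0$ if we *prescribe a past*. This means that we choose $g$ for $t<0$, let $Q$ solve its equation there with $Q(0)=1$, and use the formulas to define $y(0)$.

**Lemma 1.**

*(I) If every fluid solution with $|x(0)|=1$ enters $\{|x|<1/2\}$, then the system is stable.*

*(II) Suppose there are $x^*\ge0$ with $|x^*|=1$ and $\eta>0$ such that every $C^1$ path in $\mathbb R^m_+\setminus\{0\}$ with $|x(0)-x^*|\le\eta$ and $|dx/d\tau-F(x)|\le\eta$ satisfies $|x(\tau)|\ge\eta(1+\tau)$ on its interval of definition. Then the system is unstable.*

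*(III) Fix initial values $y(0)\ge0$ and $Q(0)>0$, not necessarily with $|y(0)|=cmQ(0)$. Suppose that, for some $\eta>0$, the bound*
$$Q(s)\le2e^{-\eta(t-s)}Q(t),\qquad0\le s\le t,\tag{6}$$
*holds whenever continuous perturbations of size at most $\eta Q$ are added to the differential equations (3). Then the system is unstable.*

*Proof.* In this proof, constants may depend on the parameters of the model. Fix $\varepsilon>0$ and let $M=q_0\to\infty$. We claim that, with probability tending to one uniformly in the initial state,
$$\Big|X_n-X_0-\sum_{j<n}F(X_j)\Big|\le\varepsilon(M+n)\tag{7}$$
for all $n$ until $q_n$ first falls below $\sqrt M$.

As in [1, Section 5], the numbers of quanta delivered in successive slots are dominated by an i.i.d. integrable sequence. The same is therefore true of $|X_{n+1}-X_n|$. With probability tending to one, all initially full batteries are used within $\sqrt M$ slots. After that, $v_n$ is dominated by a stationary ergodic sequence with finite mean [1, Lemma 1].

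Divide time into blocks of a fixed length $r$. Let $\Delta$ be the increment of the vector in (7) over a block that starts from $(x,v)$. If $v\le r$ and $|x|\to\infty$, the numbers of quanta delivered to the various levels in these slots are asymptotically independent and Poisson, with means $cmx_i/|x|$, uniformly in $x/|x|$. In this limit, the number of attempts in slot $j=0,\dots,r-1$ is a Poisson variable with mean $g(1-(1-p)^j)$ plus a variable with mean at most $v(1-p)^j$. So the success probability differs from $f(g)$ by at most $(g+v)(1-p)^j$.

For $v>r$ we use the trivial bound $\mathbf E|\Delta|\le Cr$. Thus, for large $|x|$,
$$|\mathbf E\Delta|\le C\min\{r,1+v\},$$
where $C$ does not depend on $r$. By the ergodic theorem, these conditional means sum to at most $Cn/r+o(M)$ up to any time $n$. The centred increments are martingale differences, conditionally dominated by one integrable law. Kolmogorov's truncation argument gives the strong law for them, uniformly in the initial state. Incomplete blocks contribute $o(M+n)$. Taking $r$ large proves (7).

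(I) By compactness, the fluid hitting times of $\{|x|=1/2\}$ are bounded. The field $F$ is homogeneous of degree zero and Lipschitz on the unit simplex. So (7), Gronwall's inequality and uniform integrability give $\mathbf Eq_n\le3M/4$ for large $M$, at a time $n\le CM$ determined by the initial state. Outside a finite set, the drift over these $n$ steps is at most $-n/(4C)$, and one-step drifts are bounded above. These are the conditions of the generalised Foster criterion for positive recurrence [11].

(II) Start from a state with $X_0/M$ close to $x^*$ that is accessible from the empty state. Suppose that (7) holds and that $n$ is the first time with $q_n<\eta(M+n)/2$. Interpolate the values $F(X_j)$, $j\le n$, linearly at the times $\tau=j/M$. Integrate from $X_0/M$, and add $2\varepsilon(1+\tau)$ to each coordinate. The resulting path is nonnegative and stays within $C\varepsilon(1+\tau)$ of the rescaled chain. For small $\varepsilon$ it satisfies the assumptions of (II) but not the conclusion, a contradiction. Hence the chain has a positive probability of never emptying. The empty state is then transient, and so is every state.

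(III) Along the unperturbed solution, $|y|-cmQ$ is constant and $Q\to\infty$. The ratios $y_i/Q$ are eventually bounded away from $0$ and $\infty$. Take $x^*=y(t_1)/|y(t_1)|$ with $t_1$ large, and consider a path as in (II) with a sufficiently small tolerance. After rescaling, it starts within a small multiple of $Q(t_1)$ of $(y,Q)(t_1)$. By altering the solution slightly on $[t_1-1,t_1]$, we make this path part of a perturbed solution. Then (6) gives $|x(\tau)|\ge|x(0)|/2$ and $\tau=\int Q\,dt/N\le C|x(\tau)|$. So (II) applies. ∎

From now on, $C$ denotes absolute constants. The next lemma controls the intervals on which the attempt rate is low.

**Lemma 2.** *There are absolute constants $C_1$ and $h_0\in(0,1)$ with the following property. Let $h>0$, let $\lambda$ be sufficiently small in terms of $h$, and put $W=C_1h/\lambda$. Suppose that $0\le w\le h/\lambda$ on $\mathbb R$, that $w\le1/2$ on an interval $[s,s']$ of length at least $2W$, and that*
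$$w\le10\lambda+k*H(w)\quad\text{on }[s+N-1,\infty).$$
*Then, for $j\ge0$, we have $w\le1/2$ on $I_j=[s+jN+d_j,\ s'+jN-d_j]$, where $d_j=W+C_1j\lambda$. If $h\le h_0$, one may take $d_j=W-j\lambda$.*

*Proof.* Let $\beta$ be a small absolute constant and $C_1=11/\beta$. For the two assertions take, respectively,
$$\Phi(d)=\tfrac12+\beta d\qquad\text{and}\qquad\Phi(d)=\tfrac12+\beta W(1-e^{-d/W}).$$
In both cases $\Phi(W)\ge h/\lambda$. We show by induction that $w(t)\le\Phi(\operatorname{dist}(t,I_j))$ for all $t$, as long as $I_j$ is nonempty. This is clear for $j=0$. In the induction step, only points within distance $W$ of $I_{j+1}$ need attention.

Put $d=\operatorname{dist}(t-N,I_j)$ and $U=\Phi(\operatorname{dist}(t-T,I_j))$. If $d>0$, then $U=\Phi(d-\widetilde Z)$ on $\{\widetilde Z\le d\}$, where $\widetilde Z$ is $Z$ or $-Z$. On the complementary event, $U-\Phi(d-\widetilde Z)\le2\beta e^{\widetilde Z-d}$. Hence
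$$\mathbf EU\le\mathbf E\Phi(d-\widetilde Z)+C\beta e^{-d},$$
and this is also true for $d=0$. By Jensen's inequality, $\mathbf Ef(U)\ge\frac12\mathbf Ee^{-U}\ge e^{-d}/4$. For small $\beta$ we obtain
$$w(t)\le\mathbf E\Phi(d-\widetilde Z)+11\lambda-e^{-d}/8.$$

In the first case, the right-hand side is at most $\Phi(d+C_1\lambda)$, and at most $1/2$ if $d=0$.

In the second case, $d\le2W$ and $\mathbf Ee^{\widetilde Z/W}\ge1+1/(3W^2)$. So $\mathbf E\Phi(d-\widetilde Z)\le\Phi(d)-\beta/(3e^2W)$. If $h_0$ is small, this gives $w(t)\le\Phi(d)-\lambda\le\Phi((d-\lambda)^+)$. ∎

## 5. Proof of Theorem 1(i)

In the charging clock, $x/|x|$ obeys an autonomous equation on a compact simplex. Call a fluid solution *complete* if it is defined for all real $t$. We first show that if $c=a$, then $g\le1/2$ on every complete solution.

Let $V=q-f'(a)\mathcal E$. The tangent to $f$ at $a$ lies above $f$, and $1/2\le f'(a)\le1$. So (2) gives
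$$V'=\frac QN\big(f(a)+f'(a)(g-a)-f(g)\big)\ge\frac{Q\,(g-1)^+}{2N}.\tag{8}$$
Since $Q'/Q\le1/N$, the version of (5) for $y_i$ yields $y_i\ge\lambda Q/e$. Thus $x_i\ge q/(2em)$ for all $i$, and $q/11\le V\le q$. It follows that $Q(s)\le11Q(t)$ for $s\le t$, so (5) holds with equality.

Put $w=gq/V$, so that $g\le w\le11g$. As $V$ is nondecreasing, (5) implies
$$w\le10\lambda+k*H(w)\quad\text{on }\mathbb R.$$
Fix a small absolute constant $h\le h_0$. We check the remaining assumptions of Lemma 2.

Iterating the inequality $Qg\le k*(Qg+\lambda Q)$ gives
$$(Qg)(t)\le11(1+\lambda j)Q(t)+\big(k_j*(Q(g-1)^+)\big)(t).$$
By (8), $\int_{-\infty}^tQ(g-1)^+\le2NV(t)\le4N\lambda Q(t)$. By (4), $\sum_{J<j\le2J}k_j\le C(J^{-1/2}+N^{-1})$. Averaging over $J<j\le2J$, we get
$$\lambda w\le C(\lambda+\lambda^2J+N\lambda^2J^{-3/2}).$$
Take $J=\lceil\vartheta\lambda^{-2}\rceil$ with a small constant $\vartheta$. Since $N\lambda^5\le1/K$, we have $w\le h/\lambda$ if $K$ is large and $\lambda_0$ is small.

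Next, $\mathcal E/V$ is bounded, and $(\mathcal E/V)'\le\kappa(11c-w)$ by (2) and (8). So the mean of $w$ over every sufficiently long interval is at most $24\lambda$. Arbitrarily far in the past there are therefore intervals of length $4W$ on which $\int w\le96C_1h$. If $t-N$ lies in the middle half of such an interval, then
$$w(t)\le11\lambda+Ch+(h/\lambda)\mathbf P(|Z|>W)\le1/2.$$
Lemma 2 now applies. Its growing intervals $I_j$ cover a half-line $[s+s_0,\infty)$, where $s_0$ does not depend on $s$. Letting $s\to-\infty$ shows that $g\le w\le1/2$ everywhere.

By compactness, $g\le2/3$ on all complete solutions for all nearby parameter values. Consider such values, again denoted by $(\lambda,c)$, with $\lambda<f(c)$, so that $c>a$. On a complete solution, let $u=\inf g$. Then $Q'/Q\le\kappa(H(u)-u)$, and (5) with Jensen's inequality gives
$$ue^{-u/c}\ge H(u)e^{-H(u)/c}.$$
If $u<a$, then $u<H(u)<a<c$, which contradicts this inequality. Hence $a\le g\le2/3$.

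On this range $f(g)-\lambda\ge(g-a)/10$. By (2),
$$\frac d{d\tau}\Big(q-\frac{\mathcal E}{10}\Big)\le-\frac{c-a}{10}.$$
Suppose that a fluid solution stays in $\{|x|\ge1/2\}$ forever. Its charging clock tends to infinity, because $q$ grows at most linearly in $\tau$. All limit points of $x/|x|$ lie on complete solutions. So the last derivative is eventually below $-(c-a)/20$, which is impossible. Lemma 1(I) completes the proof. ∎

## 6. Proofs of Theorems 2 and 3

Write $b=\log(1/\lambda)$. Two ranges of $c$ are simple.

If $c<a$, then (2) and the tangent inequality at $c$ give $\frac d{d\tau}(q-f'(c)\mathcal E)\ge\lambda-f(c)>0$. So Lemma 1(II) applies.

If $c\ge10b$, prescribe the past $g=2b$. As long as $g\ge2b$, we have $\lambda/2\le\lambda-f(g)\le\lambda$. For a perturbed solution, (5) and Jensen's inequality then give
$$g(t)\ge e^{-\lambda/c}(2b+\lambda/2)-O(\eta)>2b.$$
Thus $g\ge2b$ forever, and Lemma 1(III) applies.

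It remains to treat $a\le c\le10b$. Define
$$\ell=N\lambda(c-a+\lambda^3),\qquad\zeta=(c-a+\lambda^3)/c.$$
Under (1),
$$K/\lambda\le\ell\le10b\lambda N,\qquad\lambda^2/2\le\zeta\le1,\qquad\kappa\lambda\ell=\lambda^2\zeta,\qquad\kappa\le\lambda^2\zeta/K.\tag{9}$$

We shall choose a small constant $\delta$, then $K$, and then $\lambda_0$. The constants $C$ do not depend on these choices, and $C_\delta$ depends only on $\delta$. A quantity is *negligible* if it is $O(\lambda^r)$ for every $r$, uniformly in all variables other than $\delta$. By (4), the event $|Z|>b^2$ makes a negligible contribution to the convolutions below.

### 6.1. A bunch under a given growth rate

For $\gamma>0$, let $u_\gamma\in(0,a)$ be the root of $u=e^{-\gamma}H(u)$. We prescribe an $N$-periodic past. On $[-N,0)$, let $g=u_{\lambda^2}$, except for a trapezoid centred at $-N/2$. The trapezoid has height $1/(\delta\lambda)$, slopes $\pm1$, and width $\ell$ at level $5$. Put $\Gamma=\lambda^2$ for $t<0$.

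Call $\Gamma\in C^1[0,\infty)$ *admissible* if $\delta\lambda^2\le\Gamma\le\lambda^2/\delta$ and $|\Gamma'|\le\lambda^{1.9}$. In this subsection, $\Gamma$ is any admissible function and $g$ solves the Volterra equation
$$g=e^{-\Gamma}G,\qquad G=k*H(g),\qquad t\ge0.\tag{10}$$
Since $H(u)\le u+\lambda$, we have $g\le1/(\delta\lambda)$.

The components of $B=\{g\ge5\}$ are called *bunches*. We number them $B_n$, with $B_0$ centred at $-N/2$, and write $L_n$ for their lengths. The *depth* of a point of a bunch is its distance to the nearer end. Lemmas 3 and 4 concern the period up to and including the first bunch, if any, that violates
$$\sqrt K/\lambda\le L_n\le N/10.\tag{11}$$

Put $A=4b/3$ and $\theta(u)=\beta(e^{-u/2}-\lambda^{2/3})$, where $\beta$ is a new small absolute constant. Note that $\theta(A)=0$.

**Lemma 3.**

*(I) Each end of $B_{n+1}-N$ lies at most $b^2$ outside, and at most $C$ inside, the corresponding end of $B_n$.*

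*(II) $|g'|>\theta(g)$ wherever $5\le g<A$.*

*(III) At distance at least $b^4$ from $B$, the function $(g-a)^+$ is negligible.*

*(IV) Up to a negligible term, $\lambda-f(g)\ge\frac\lambda2\mathbf 1_B-\phi$. Here $\phi\ge0$ is supported within distance $\lambda^{-2/3}$ of the ends of the bunches, and its integral near each end is at most $C$.*

*Proof.* The past has these properties. We prove (I) and (II) by induction on $n$.

Let $\Psi(s)=5$ for $s\le0$, and let $\Psi'=\theta(\Psi)$ for $s>0$. Explicitly,
$$e^{\Psi(s)/2}=\lambda^{-2/3}-(\lambda^{-2/3}-e^{5/2})\exp(-\beta\lambda^{2/3}s/2),\qquad s\ge0.\tag{12}$$
By (II), a point with $5\le g<A$ lies on a monotone stretch along which $g$ descends to $5$ faster than $\Psi$ does. So $g\ge\Psi(d)$ at depth $d$ in $B_n$.

Since $H(5)<4.97$ and $H(A)>A+0.9\lambda$, equation (10) gives:

- $g(t)<5$ if $t-N$ is farther than $b^2$ from $B$;
- $g(t)>5$ if the depth of $t-N$ exceeds a constant depending only on $\beta$;
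- $g(t)>A$ if this depth is at least $1/\lambda$.

It therefore suffices to prove that $g'(t)>\theta(g(t))$ when $5\le g(t)<A$ and $t-N$ is within $1/\lambda$ of the left end of $B_n$. The right end is treated in the same way, with $Z$ replaced by $-Z$. These inequalities also show that level $5$ is crossed only once at each end.

*Comparison with $\Psi$.* Let $\psi=H\circ\Psi$, and choose $s$ with $\mathbf E\psi(s-Z)=G(t)$. As $5\le G(t)\le A+\lambda^{1.8}$, such an $s$ exists, and $1/(100\beta)\le s\le1/\lambda$.

On the window $|r|\le b^2$, compare $g(t-N+r)$ with $\Psi(s+r)$. Once the former is larger, it remains larger. Indeed, at the first subsequent point of equality we would have $g'\le\theta(g)$, and hence $g'<-\theta(g)$ by (II). The bunch would then end within a further distance $s+b^2$. This would give $L_n\le4/\lambda$, contrary to (11).

So the function $D(z)=H(g(t-N-z))-\psi(s-z)$ is, on the window, nonnegative to the left of some point $z_0$ and nonpositive to its right. Also $\mathbf ED(Z)=0$. Therefore
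$$G'(t)-\mathbf E\psi'(s-Z)=\mathbf E\big[(\sigma(Z)-\sigma(z_0))D(Z)\big].$$
Since $\sigma$ is decreasing, this is nonnegative up to a negligible term.

*The slope after one cycle.* Put $u=\Psi(s)$ and $\alpha=e^{-u/2}\ge\lambda^{2/3}$. The function (12) is concave and increasing, with slope at most $\beta/2$. Hence $1/s\le C\beta\alpha$, and on $[s/2,\infty)$ we have $|\psi''|\le C\beta^2\alpha^2$ and $|\psi'''|\le C\beta^3\alpha^3$. These constants do not depend on $\beta$.

Apply Taylor's formula, noting that the event $Z>s/2$ contributes $O(s^{-3})$. With (10) and admissibility, we obtain
$$g(t)\ge u+0.9\lambda-(u+0.1)\alpha^2,\qquad g'(t)\ge H'(u)\theta(u)-C\beta^3\alpha^3-\lambda^{1.8}.$$
As $5\le u\le A$, the first inequality gives $e^{-(g(t)-u)/2}-1\le0.6u\alpha^2-0.4\lambda$. Since $H'(u)=1+(u-1)\alpha^2$,
$$H'(u)\theta(u)-\theta(g(t))\ge\beta\alpha\big(0.2u\alpha^2-u\alpha\lambda^{2/3}+0.4\lambda\big)\ge\beta\big(\alpha^3/2+0.3\lambda^{5/3}\big).$$
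The last step uses $\alpha\lambda^{2/3}\le0.1\alpha^2+2.5\lambda^{4/3}$. If $\beta$, and then $\lambda$, is small, this margin exceeds the errors. So (I) and (II) hold, and we now fix $\beta$.

*Proof of (III).* For $u\le5$ we have $(H(u)-a)^+\le\rho(u-a)^+$, where $\rho=1-e^{-5}/2$. Use this in (10) for $\lfloor b^2/4\rfloor$ successive cycles, or until the prescribed past is reached. By (I), each step with $|Z|\le b^2$ reduces the distance to $B$ by at most $2b^2$. Since $\rho^{b^2/4}$ is negligible, (III) follows.

*Proof of (IV).* Inside a bunch, take $\phi=(f(g)-\lambda/2)^+$. It vanishes when $g\ge1.2b$, and hence at depths exceeding $\lambda^{-2/3}$. By (II), its integral near each end is at most $\int_5^{1.2b}f(u)\theta(u)^{-1}du\le C$.

Let $O_n$ be the set of points outside $B_n$ and within distance $b^4$ of it. There we take $\phi=(g-a)^+$, and we put $e_n=\int_{O_n}\phi$. By (10) and (III),
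$$e_{n+1}\le\rho e_n+\int_{O_{n+1}}S+1,\qquad S=k*(H(g)\mathbf 1_{B_n}).$$
On $O_{n+1}$ we have $S\le6$. By (I), the part of $O_{n+1}$ within distance $1$ of $B_n+N$ has bounded length. Farther away, $S$ is monotone on each side and $|S'|\ge S$, because $\sigma(\pm1)=\mp1$. So the integral is at most $C$, and $e_n\le C$ for all $n$. ∎

**Lemma 4.** *There are absolute constants $0<\nu_0<1<\nu_1$ such that the following hold for $0\le n\le n'$.*

*(I) If $n'-n\le\lambda^{-2}$, then each end of $B_{n'}-(n'-n)N$ is within $C_\delta/\lambda$ of the corresponding end of $B_n$.*

*(II) If $\Gamma\le\nu_0\lambda^2$ between the left ends of $B_n$ and $B_{n'}$, then $L_{n'}\ge L_n-C_\delta/\lambda$.*

*(III) If $\Gamma\ge\nu_1\lambda^2$ between these points, then $L_{n'}\le L_n+C_\delta/\lambda$.*

*Proof.* (I) Apply Lemma 2 with $h=1/\delta$ to the two intervals of length $N/10$ at distance $b^4$ on either side of $B_n$. By Lemma 3(I), a bunch cannot jump over the resulting intervals. This bounds the outward motion.

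For the inward motion, suppose that $\Gamma\le1/J$ on $[t-JN,t]\cap[0,\infty)$, where $J\le C\lambda^{-2}$. Suppose also that each point $t-jN$, $1\le j\le J$, lies in a bunch of nonnegative index. By (11) and the central limit theorem, $\mathbf P(t-T_j\in B)\ge1/4$. Iterating (10) and using Lemma 3(IV), we get, up to a negligible term,
$$g(t)\ge\frac1e\,\mathbf Eg(t-T_J)+\frac{\lambda J}{8e}-\sum_{j=1}^J\mathbf E\phi(t-T_j).\tag{13}$$
By (4), the sum is at most $C\sqrt J$. If each $t-jN$ has depth at least $j\omega$, where $\omega\ge\lambda$, then the sum is at most
$$C\sum_{j\ge1}j^{-1/2}\exp\big(-(j\omega-\lambda^{-2/3})^+/\sqrt j\big)\le C\lambda^{-5/6}+C/\omega.$$

Take $J=\lfloor\delta\lambda^{-2}\rfloor$ and $\omega=C_\delta\lambda$ with a large constant. Then (13) gives the following rule: if $t-jN$ has depth at least $j\omega$ for $1\le j\le J$, in bunches of nonnegative index, then $t\in B$.

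For the first $J$ cycles, we instead stop the iteration at $B_0$. The first term in (13) is then at least $1/(4e\delta\lambda)$ on the translates of the top of the trapezoid. For small $\delta$ this exceeds $C\sqrt J+6$, so these translates lie in $B$.

Now let $[l,r]$ be $B_n$ shortened by a sufficiently large $C_\delta/\lambda$ at each end. The outward bound gives $B_{n-j}+jN\supset[l-j\omega,r+j\omega]$ for $0\le j\le J$. If $n\le J$, it also places $[l,r]$ within the translate of the top of the trapezoid. By induction, the rule gives
$$B_{n+j}-jN\supset[l+j\omega,r-j\omega]\qquad\text{for }0\le j\le n'-n.$$
This proves (I).

(II) Take $J=\lfloor1/(\nu_0\lambda^2)\rfloor$, with $\nu_0$ so small that $\lambda J/(8e)-C\sqrt J>6$. By (I), the interval $B_n$ shortened by $C_\delta/\lambda$ lies in $B_{n+j}-jN$ for $j\le\min\{J+1,n'-n\}$. By (13) and induction, it does so for all $j<n'-n$. Lemma 3(I) covers the last step.

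(III) Take $\nu_1=2/h_0$. Within the given period, an upper bound $U$ for $g$ improves after two cycles to $e^{-\nu_1\lambda^2}(U+\lambda)$, up to a negligible term. So $g\le h_0/\lambda$ after $C_\delta\lambda^{-2}$ cycles, and (I) covers these cycles. Let $w=g$ on the rest of the period and $w=0$ elsewhere. Two cycles later, apply the last assertion of Lemma 2 to $w$ on both sides of the current bunch. It bounds all further outward motion by $C/\lambda$. ∎

### 6.2. The growth rate produced by the bunch

Put $\chi_0=\nu_0^2/100$ and $\chi_1=20\nu_1^2$, and require $\delta\le\min\{\chi_0/40,\,1/(40\chi_1)\}$. Consider a perturbed solution of (3), as in Lemma 1(III), with the past prescribed above. The size $\eta$ of the perturbation is chosen last and may depend on all parameters.

For $t\ge0$, *define* $\Gamma=\log(G/g)$, where $G=k*H(g)$. Then (10) holds. We claim that, at all times,
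$$2\delta<\Gamma/\lambda^2<1/(2\delta),\qquad|\Gamma'|<\lambda^{1.9}/2.\tag{14}$$

Suppose that (14) first fails at $t^*\ge0$. Before $t^*$, the function $\Gamma$ agrees with an admissible function, so Lemmas 3 and 4 apply. Call $t\le t^*$ *regular* if all bunches that begin before $t$ have lengths in $[\chi_0\ell,3\chi_1\ell]$. By (9), such lengths satisfy (11).

For regular $t$, let $B_n$ be the last bunch that begins before $t$, and put
$$\chi=L_n/\ell,\qquad I(t)=\kappa\int_{t-N}^t(\lambda-f(g)).$$
By Lemma 3(I), the set $B\cap[t-N,t]$ has measure $L_n+O(b^2)$. Let $\gamma=\nu\lambda^2$, where $\delta\le\nu\le1/\delta$.

*Upper bound for $I$.* Suppose that $\Gamma\le\gamma$ on $[t-20N,t)$. Since $H'\le4\lambda$ on $[0,a]$, fifteen iterations of (10) give $g\ge u_\gamma-\lambda^{10}$ on $[t-N,t)$. If the iteration reaches negative times, we use $g\ge u_{\lambda^2}\ge u_\gamma$ there. Also,
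$$\lambda-f(u_\gamma)=(1-e^{-\gamma})H(u_\gamma)\le a(\gamma-\gamma^2/3).$$
Use this outside $B$, and use $\lambda-f(g)\le\lambda$ on $B$. By (9),
$$\frac{I(t)}{\lambda^2}\le\frac ac\Big(\nu-\frac{\lambda^2\nu^2}3\Big)+\frac32\zeta\chi\le\nu+\zeta\Big(\frac32\chi-\frac13\min\{\nu,\nu^2\}\Big).\tag{15}$$

*Lower bound for $I$.* Suppose that $\Gamma\ge\gamma$ on $[t-20N,t)$. Lemma 3(III) and the same iteration give $g\le u_\gamma+\lambda^{10}$ at the points of $[t-N,t)$ farther than $2b^4$ from $B$. Since $a-u_\gamma\le2a(a-u_\gamma)+a\gamma$, we have
$$\lambda-f(u_\gamma)=(e^\gamma-1)u_\gamma\ge a\gamma(1-2\gamma).$$
At the remaining points use Lemma 3(IV). The function $\phi$ reduces $I(t)$ by at most $C\kappa\le C\lambda^2\zeta/K$. So, for large $K$,
$$\frac{I(t)}{\lambda^2}\ge\frac ac(\nu-2\lambda^2\nu^2)+\frac13\zeta\chi\ge\nu+\zeta\Big(\frac13\chi-4\max\{\nu,\nu^2\}\Big).\tag{16}$$

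Taking $\nu=1/(2\delta)$ in (15) and $\nu=2\delta$ in (16) shows that $2\delta\le I/\lambda^2\le1/(2\delta)$ at all regular times, including negative ones. Together with Lemma 3(IV), which handles an incomplete cycle, this proves (6) up to any regular time, provided $\eta$ is small.

*From $I$ to $\Gamma$.* By (6), the perturbation contributes only $O(\eta)$ to (5) and to its derivative, uniformly in time. By Lemma 3(IV), the integral of $|\lambda-f(g)|$ over an interval of length $b^2$ is at most $C$. So, for small $\eta$,
$$\log\frac{Q(t-T)}{Q(t)}=-I(t)+O(\kappa)\qquad\text{on }\{|Z|\le b^2\}.$$
The ratio is always at most $2e^{2\kappa|Z|}$. Hence $|\Gamma(t)-I(t)|\le C\kappa+\lambda^{10}$. By (9), the bounds (15) and (16) now give, under their respective assumptions,
$$\Gamma(t)/\lambda^2\le\nu+\zeta\big(2\chi-\tfrac13\min\{\nu,\nu^2\}\big),\tag{17}$$
$$\Gamma(t)/\lambda^2\ge\nu+\zeta\big(\tfrac14\chi-4\max\{\nu,\nu^2\}\big).\tag{18}$$

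To estimate $\Gamma'$, write (5) as $Qg=k*(QH(g))$ and differentiate the kernel. On $\{|Z|\le b^2\}$ we have $|\sigma(Z)|\le3b^2$, and the ratio above differs from $1$ by at most $C_\delta\lambda^2$. Moreover, $|Q'/Q|\le\lambda^2$ and $G\ge\lambda$. Thus $|G'|\le Cb^2G$ and $|g'-G'|\le C_\delta\lambda^2b^2G$. It follows that
$$|\Gamma'(t)|\le C_\delta\lambda^2b^2.\tag{19}$$

*The time $t^*$ is regular.* Otherwise, let $B_{n'}$ be the first bunch with length outside $[\chi_0\ell,3\chi_1\ell]$. It begins before $t^*$, and all times up to its left end are regular.

Suppose that $L_{n'}>3\chi_1\ell$. Let $n<n'$ be the last index with $L_n<\chi_1\ell$; here $n\ge0$ because $L_0=\ell$. In the intervening period, (18) raises any lower bound $\nu\le\nu_1$ for $\Gamma/\lambda^2$ by at least $\zeta\nu_1^2$ every twenty cycles. Since $\zeta\ge\lambda^2/2$, we have $\Gamma\ge\nu_1\lambda^2$ after at most $C_\delta\lambda^{-2}$ cycles. Parts (I) and (III) of Lemma 4 give $L_{n'}\le\chi_1\ell+C_\delta/\lambda$. As $\ell\ge K/\lambda$, this is a contradiction for large $K$.

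Suppose instead that $L_{n'}<\chi_0\ell$. Let $n<n'$ be the last index with $L_n>3\chi_0\ell$. Now (17) lowers any upper bound $\nu\ge\nu_0$ by at least $\zeta\nu_0^2/4$ every twenty cycles. Parts (I) and (II) of Lemma 4 give $L_{n'}\ge3\chi_0\ell-C_\delta/\lambda$, again a contradiction.

So $t^*$ is regular. Apply (17) with $\nu=1/(2\delta)$, (18) with $\nu=2\delta$, and (19). They show that (14) holds at $t^*$, contrary to its definition.

Thus (14) always holds. By the same argument, every time is regular, and so (6) always holds. Lemma 1(III) proves Theorem 2, and with it Theorem 1(ii). ∎

### 6.3. Proof of Theorem 3

In the fluid model with $\lambda=0$, we have $dq/d\tau=-f(g)<0$ for $\tau>0$. By compactness, there is $\varepsilon>0$ such that $|x(1)|\le1-\varepsilon$ whenever $|x(0)|=1$. The same is true, with $\varepsilon/2$, for all small $\lambda>0$. By homogeneity and Lemma 1(I), these rates are stable.

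For $\lambda=c/4$ we have $c-a\ge c/2$. The left-hand side of (1) is then at least $\sqrt m\,c^3/32\ge K_1^3/32$. So Theorem 2 applies if $K_1$ is large.

For $\lambda=ce^{-c}$ we have $a(\lambda)=c$ and $\sqrt m\,\lambda^5\le K_1^{-5}$. So, for large $K_1$, Theorem 1(i) gives stability at all slightly smaller rates. ∎

## 7. Conclusion

Under adaptive harvesting, stability depends on the size of the energy quanta as well as on the power. The randomness of the charging time separates the messages that have collided, and fine quanta remove most of it. At a small input rate $\lambda$, the largest number of quanta per transmission that is compatible with stability has order $\lambda^{-10}$.

The constants have not been optimised, and the theorems do not cover rates between $\lambda_0$ and $1/e$. We expect that these rates, too, are unstable for every power when $m$ is large, but we have not proved this.
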